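\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,mathrsfs}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\1}{\mathbf{1}}
\newcommand{\msc}{\mathscr}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Restoring color symmetry in the Potts spin glass]{Restoring color symmetry \\ in the Potts spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Potts spin glass with $\kappa$ colors and couplings with a bias $\gamma$. For every $\kappa$, we show that a sufficiently negative bias, chosen independently of the temperature, enforces color symmetry at all temperatures, including zero. The critical bias for this property is asymptotic to $-\sqrt{(\kappa \log \kappa)/2}$ as $\kappa$ tends to infinity. In the same limit, we find the boundary of the color-symmetric phase, to leading order, at every inverse temperature $\beta \gg \log \kappa$.
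\end{abstract}

\maketitle

Fix integers $\kappa \ge 2$ and $N \ge 1$, and a family $(g_{ij})$ of independent standard Gaussians. A configuration $\sigma \in \{1,\ldots,\kappa\}^N$ has an energy and a vector of color proportions,
\begin{equation*}
H_N(\sigma) := \frac{1}{\sqrt N} \sum_{i,j=1}^N g_{ij} \1_{\{\sigma_i = \sigma_j\}}, \qquad d(\sigma) := \frac 1 N \sum_{i=1}^N e_{\sigma_i},
\end{equation*}
where $(e_k)$ is the canonical basis of $\R^\kappa$. We write $\msc D$ for the set of probability vectors in $\R^\kappa$, $u := (\frac 1 \kappa, \ldots, \frac 1 \kappa)$ for the uniform one, and $|\cdot|$ for the Euclidean norm of a vector or of a matrix. Adding $\gamma/\sqrt N$ to each $g_{ij}$ adds $\gamma N |d(\sigma)|^2$ to the energy. The free energy of the Potts spin glass with bias $\gamma \in \R$, at inverse temperature $\beta > 0$, is thus
\begin{equation*}
F_N(\beta,\gamma) := \frac{1}{\beta N} \E \log \sum_{\sigma} \exp\big(\beta H_N(\sigma) + \beta \gamma N |d(\sigma)|^2\big).
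\end{equation*}
For $d \in \msc D$ such that $Nd$ has integer entries, we also set
\begin{equation*}
f_N(\beta,d) := \frac{1}{\beta N} \E \log \sum_{\sigma \, : \, d(\sigma) = d} \exp(\beta H_N(\sigma)).
\end{equation*}
We have divided by $\beta$ in order to include the case $\beta = \infty$, in which these quantities are expected maxima.

\begin{theorem}[{\cite{pan.potts}, \cite[Theorem~1.7]{bates}}]
\label{t.limit}
For every $\beta \in (0,\infty]$, there is a continuous function $f(\beta,\cdot)$ on $\msc D$ such that $f_N(\beta,d^N) \to f(\beta,d)$ whenever $d^N \to d$. Moreover,
\begin{equation}
\label{e.limit}
\lim_{N \to \infty} F_N(\beta,\gamma) = \max_{d \in \msc D} \big( f(\beta,d) + \gamma |d|^2 \big).
\end{equation}
\end{theorem}

The references concern $\beta < \infty$ and $\gamma = 0$. The case $\beta = \infty$ follows from the bound $0 \le f_N(\beta,d) - f_N(\infty,d) \le \beta^{-1} \log \kappa$. Formula \eqref{e.limit} then holds for every $\gamma$ by Gaussian concentration, since $d(\sigma)$ takes polynomially many values.

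As in \cite{mourrat}, the model \emph{preserves the color symmetry} if $u$ is a maximizer in \eqref{e.limit}. By \cite{bates}, the limit is then given by a Parisi formula with a color-symmetric order parameter. Since $|d|^2 = \frac 1 \kappa + |d-u|^2$, color symmetry is preserved if and only if
\begin{equation}
\label{e.def.gc}
\gamma \le \gamma_c(\beta,\kappa) := - \sup_{d \in \msc D \setminus \{u\}} \frac{f(\beta,d) - f(\beta,u)}{|d-u|^2},
\end{equation}
and $u$ is the only maximizer when $\gamma < \gamma_c(\beta,\kappa)$.

Mourrat \cite{mourrat} showed that $\gamma_c$ can be negative, and pointed out the difficulty of finding in the physics literature a precise condition on $(\beta,\gamma)$ that guarantees color symmetry. Chen \cite{chen.correction} proved that
\begin{equation}
\label{e.chen}
\gamma_c(\beta,\kappa) \ge -\frac \beta 2,
\end{equation}
a bound that degenerates at zero temperature. Indeed, it has been asserted that for $\kappa > 2$ ferromagnetic order always sets in at low enough temperature \cite{desantis}. We return to the literature at the end of the paper. Our main result is that a fixed bias is enough to preserve the symmetry at all temperatures. Throughout, we write
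\begin{equation*}
L := \log \kappa, \qquad b := \sqrt{2 \kappa \log \kappa}, \qquad \ep := \sqrt{\frac{\log(2+L)}{L}},
\end{equation*}
so that $\ep \le 6/5$, and $\ep \to 0$ as $\kappa \to \infty$. The letter $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}[Color symmetry at all temperatures]
\label{t.main}
For every $\kappa \ge 2$ and $\beta \in [b,\infty]$, we have
\begin{equation}
\label{e.main}
\Big| \gamma_c(\beta,\kappa) + \frac b 2 \Big| \le C \ep b.
\end{equation}
The same estimate holds for $\gamma_*(\kappa) := \inf_{\beta \in (0,\infty]} \gamma_c(\beta,\kappa)$. In particular, $\gamma_*(\kappa)$ is finite for every $\kappa \ge 2$, the model preserves the color symmetry at all $\beta \in (0,\infty]$ if and only if $\gamma \le \gamma_*(\kappa)$, and
\begin{equation*}
\gamma_*(\kappa) = -\sqrt{\frac{\kappa \log \kappa}{2}} + O\big(\sqrt{\kappa \log \log \kappa}\big) \qquad (\kappa \to \infty).
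\end{equation*}
\end{theorem}

For large $\kappa$, a single formula describes the phase boundary at every $\beta \gg \log \kappa$.

\begin{theorem}[The phase boundary]
\label{t.boundary}
Let $x := \min(\beta,b)/\log \kappa$. Along any sequence of pairs $(\beta,\kappa)$ such that $x \to \infty$, which forces $\kappa \to \infty$, we have
\begin{equation*}
\gamma_c(\beta,\kappa) = -(1+o(1)) \, x \log x.
\end{equation*}
\end{theorem}

For instance, if $\beta = \kappa^a$ with $a \in (0,\frac 1 2]$, then $\gamma_c \sim -a\beta$. Theorem~\ref{t.broken} below describes the color proportions on the other side of the boundary, for large $\kappa$ and $\beta \ge b$.

The heart of the matter is the inequality
\begin{equation}
\label{e.goal}
f(\beta,d) \le f(\beta,u) + \Big(\frac 1 2 + C\ep\Big) b \, |d-u|^2 \qquad (\beta \ge b, \ d \in \msc D).
\end{equation}
It is an equality at $d = u$, so no approximate evaluation of $f(\beta,u)$ can prove it. Instead, we deform the optimal path of the balanced model into a path for~$d$, and bound the second variation of the Parisi functional. The main observation is that, conditionally on the color that a spin ends up taking, its cavity field is more log-concave than a Gaussian process. Combined with a sharp lower bound on the Parisi functional, this allows us to replace the factor $\beta$ in \eqref{e.chen} by $b$.

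We start by setting up the Parisi functional, for $\beta < \infty$. Let $T := 2/\kappa$, so that $b^2 T = 4L$. Let $\msc Z$ be the set of right-continuous non-decreasing step functions $\zeta : [0,T) \to [0,\beta]$. We put $\zeta(0-) = 0$ and $\zeta(T) = \beta$, so that $\mathrm d\zeta$ is a finitely supported measure on $[0,T]$. A \emph{schedule} is a continuous, piecewise affine map $v : [0,T] \to \R^\kappa$ with $v(0) = 0$ and non-decreasing coordinates. Given $\zeta \in \msc Z$ and a schedule $v$, let $\Phi = \Phi^v$ solve
\begin{equation}
\label{e.pde}
-\partial_t \Phi = \frac 1 2 \sum_{k=1}^\kappa v_k'(t) \big( \partial_k^2 \Phi + \zeta(t) (\partial_k \Phi)^2 \big), \qquad \Phi(T,y) = \frac 1 \beta \log \sum_{k=1}^\kappa e^{\beta y_k}.
\end{equation}
This function is obtained by finitely many Cole--Hopf transforms. It is smooth in $y$, with bounded derivatives, and $\nabla \Phi$ is a probability vector with positive entries. We write $\Phi^0$ for the solution associated with the symmetric schedule $v(t) = t\1$, where $\1 = (1,\ldots,1)$. Let $P$ be the orthogonal projection onto $\1^\perp$, and define
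\begin{align*}
\Lambda(v,d) & := \inf_{\lambda \in \R^\kappa} \big( \Phi^v(0,\lambda) - \lambda \cdot d \big), \\
\Gamma_d(y) & := \frac 1 8 |P \diag(y) P|^2 + \frac{d \cdot y}{\kappa} - \frac{\1 \cdot y}{2\kappa^2} \qquad (y \in \R^\kappa), \\
\msc P(\zeta) & := \Phi^0(0,0) - \int_0^T \zeta(t) \Big( \frac{\kappa-1}{4} \, t + \frac{1}{2\kappa} \Big) \dd t.
\end{align*}
The last integral equals $\int_0^T \zeta(t) \dd \Gamma_d(t\1)$, for any $d \in \msc D$. By the comparison principle, $\msc P$ is Lipschitz for the $L^1$ distance.

\begin{proposition}[\cite{guerra, pan.potts, bates}]
\label{p.guerra}
For every $\beta < \infty$, $d \in \msc D$, $\zeta \in \msc Z$ and every schedule $v$,
\begin{equation}
\label{e.guerra}
f(\beta,d) \le \Lambda(v,d) - \int_0^T \zeta(t) \dd \Gamma_d(v(t)) + \frac \beta 8 |v(T) - 2d|^2.
\end{equation}
Moreover,
\begin{equation}
\label{e.parisi}
f(\beta,u) = \inf_{\zeta \in \msc Z} \msc P(\zeta).
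\end{equation}
\end{proposition}

\begin{proof}
Inequality \eqref{e.guerra} is Guerra's bound for the centered energy
\begin{equation*}
\overline H_N(\sigma) := H_N(\sigma) - \frac{1}{\kappa \sqrt N} \sum_{i,j=1}^N g_{ij},
\end{equation*}
which has the same free energy as $H_N$. We recall the argument in order to fix the constants. By continuity, we may assume that $0 < \zeta < \beta$ on $[0,T)$. Let $(w_\alpha)$ be a Ruelle probability cascade in which the branching time $t(\alpha,\alpha')$ of two samples has law $\mathrm d\zeta/\beta$, with $t(\alpha,\alpha) = T$; see \cite[Chapter~2]{pan.book}. Put $\pi := \frac 1 2 P \diag(v) P$. Let $X^1,\ldots,X^N$ and $Z$ be independent centered Gaussian fields indexed by $\alpha$, with covariances $\diag(v(t(\alpha,\alpha')))$ and $N|\pi(t(\alpha,\alpha'))|^2$ respectively. For $\sigma$ such that $d(\sigma) = d$, we compare
\begin{equation*}
\overline H_N(\sigma) + Z(\alpha) \qquad \text{and} \qquad \sum_{i=1}^N (e_{\sigma_i} - u) \cdot X^i(\alpha).
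\end{equation*}
With $R := \frac 1 N \sum_i e_{\sigma_i} e_{\sigma'_i}^{\mathsf T}$, the covariance of the first field exceeds that of the second by $N|PRP - \pi(t(\alpha,\alpha'))|^2$. On the diagonal, this is at most $\frac N 4 |v(T) - 2d|^2$. We interpolate between the two fields, and then remove the constraint $d(\sigma) = d$ with a multiplier $\lambda$. This gives
\begin{equation*}
f_N(\beta,d) + \frac 1 2 \int_0^T \zeta \dd |\pi|^2 \le \overline \Phi(0,\lambda) - \lambda \cdot (d-u) + \frac \beta 8 |v(T) - 2d|^2,
\end{equation*}
where $\overline \Phi$ solves the equation in \eqref{e.pde} with terminal condition $\Phi(T,y) - u \cdot y$. By substitution,
\begin{equation}
\label{e.centering}
\overline \Phi(t,y) = \Phi\Big(t, y - \frac 1 \kappa \int_t^T \zeta \dd v\Big) - u \cdot y + \frac{1}{2\kappa^2} \int_t^T \zeta \dd (\1 \cdot v),
\end{equation}
and \eqref{e.guerra} follows.

By \cite[Theorem~1.3 and (1.36)]{bates}, the Parisi formula for $f(\beta,u)$ can be restricted to $\lambda = 0$ and to paths with values in $\{\frac q \kappa P + \kappa^{-2} \1 \1^{\mathsf T} : q \in [0,1]\}$. The constant matrix $\kappa^{-2} \1 \1^{\mathsf T}$ does not contribute to the functional. With $t = Tq$ and \eqref{e.centering}, this statement becomes \eqref{e.parisi}.
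\end{proof}

Taking $v(t) = t\1$ and $\lambda = 0$ in Proposition~\ref{p.guerra} recovers \eqref{e.chen}.

We next introduce the cavity field. Given $\zeta$, $v$ and $\lambda \in \R^\kappa$, let $X$ solve
\begin{equation*}
\mathrm d X_k = \zeta v_k' \, p_k \dd t + \sqrt{v_k'} \dd W_k, \qquad X(0) = \lambda, \qquad p(t) := \nabla \Phi(t,X(t)),
\end{equation*}
where $W$ is a standard Brownian motion in $\R^\kappa$, with filtration $(\mathcal F_t)$. Let $U(t) := \nabla^2 \Phi(t,X(t))$ and $K(t) := \diag(p(t)) - p(t) p(t)^{\mathsf T}$. Differentiating \eqref{e.pde} and using It\^o's formula, we find that $\mathrm d p_k = \sum_l U_{kl} \sqrt{v_l'} \dd W_l$, and that
\begin{equation}
\label{e.martingales}
U_{kl}(t) + \int_0^t \zeta \dd \langle p_k, p_l \rangle \quad \text{and} \quad K_{kl}(t) + \langle p_k, p_l \rangle_t \quad \text{are martingales}.
\end{equation}
Since $U(T) = \beta K(T)$, an integration by parts gives
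\begin{equation}
\label{e.hessian}
U(t) = \zeta(t) K(t) + \E \Big[ \int_{(t,T]} K \dd \zeta \ \Big| \ \mathcal F_t \Big].
\end{equation}
We can start the process at any time and from any point. Hence $\nabla^2 \Phi$ is positive semidefinite, it is positive definite on $\1^\perp$, and
\begin{equation}
\label{e.hessian.lower}
\partial_k^2 \Phi \ge \zeta \, \partial_k \Phi \, (1 - \partial_k \Phi).
\end{equation}
Finally, we draw a color with conditional law $p(T)$ given $\mathcal F_T$. The color $k$ has probability $q_k := p_k(0)$, and we denote by $\E_k$ the expectation conditionally on this color. Thus $q_k \E_k[A] = \E[p_k(t) A]$ whenever $A$ is $\mathcal F_t$-measurable.

We fix the times $t_0 := T/4$, $t_1 := 3T/4$ and $t_2 := 7T/8$. The estimates in the next lemma involve neither $\beta$ nor the values of $\zeta$ after time $t_2$.

\begin{lemma}
\label{l.cavity}
Assume that each $v_k'$ is a positive constant on $(0,t_0)$ and equals $1$ on $(t_0,T)$. Set
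\begin{equation*}
w_k := v_k(t_0), \quad Y_k := X_k(t_0) - \lambda_k, \quad \nu_k := \frac{\E_k Y_k}{w_k}, \quad h_k := \frac{U_{kk}(t_1)}{p_k(t_1)}.
\end{equation*}
Then, for every $k$,
\begin{gather}
\label{e.bl}
\E_k (Y_k - \E_k Y_k)^2 \le w_k, \qquad \E_k (Y_k - \E_k Y_k)^4 \le 3 w_k^2, \\
\label{e.nu}
\frac{1}{t_0} \int_0^{t_0} \zeta \le \nu_k \le \zeta(t_1) + \E_k h_k, \\
\label{e.h}
\E_k h_k^2 \le \big(2 \zeta(t_2)^2 + 64 \kappa\big) \, q_k^{-1/4} \exp\Big( -\frac{3}{32} \int_0^{t_1} \zeta^2 \dd v_k \Big).
\end{gather}
\end{lemma}

\begin{proof}
By Girsanov's theorem and \eqref{e.pde}, the law of $X$ has density $\exp( \int_0^T \zeta(t) \dd [\Phi(t,X(t))] )$ with respect to the law of the driftless Gaussian process. We integrate by parts and multiply by $p_k(T)/q_k$, where $p_k(T) = \exp(\beta X_k(T) - \beta \Phi(T,X(T)))$. Conditionally on the color $k$, the density is therefore
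\begin{equation*}
\frac{1}{q_k} \exp\Big( \beta X_k(T) - \int_{[0,T]} \Phi(t,X(t)) \dd \zeta(t) \Big).
\end{equation*}
This is a log-concave function of finitely many values of $X$. By \cite[Theorem~5.1]{bl}, tilting a Gaussian measure by a log-concave function can only decrease the centered absolute moments of order at least $1$ of a linear form. This proves \eqref{e.bl}.

By It\^o's formula and \eqref{e.hessian},
\begin{align*}
q_k \E_k Y_k = \E[p_k(t_0) Y_k] & = \int_0^{t_0} \E\big[ \zeta p_k^2 + U_{kk} \big] \dd v_k \\
& = \int_0^{t_0} \Big( \zeta(t) q_k + \E \int_{(t,T]} K_{kk} \dd \zeta \Big) \dd v_k(t).
\end{align*}
The inner integral is nonnegative. In expectation, its part over $(t,t_1]$ is at most $(\zeta(t_1) - \zeta(t)) q_k$, and its part over $(t_1,T]$ is at most $\E U_{kk}(t_1) = q_k \E_k h_k$. This proves \eqref{e.nu}.

For \eqref{e.h}, we abbreviate $\mathsf p := p_k(t_1)$ and $\tau := t_2 - t_1 = \frac{1}{4\kappa}$, and we let $B := W_k(t_2) - W_k(t_1)$. The conditional variance of $p_k(t_2)$ given $\mathcal F_{t_1}$ is at most $\mathsf p (1-\mathsf p)$. Hence, by \eqref{e.martingales},
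\begin{equation*}
\E[p_k(t_2) B \mid \mathcal F_{t_1}] = \int_{t_1}^{t_2} \E[U_{kk}(t) \mid \mathcal F_{t_1}] \dd t \ge \tau \big( U_{kk}(t_1) - \zeta(t_2) \, \mathsf p (1-\mathsf p) \big).
\end{equation*}
The left side is at most $\mathsf p \sqrt{2\tau \log(1/\mathsf p)}$. To see this, apply Jensen's inequality to $e^{sB}$ under the density $p_k(t_2)/\mathsf p \le 1/\mathsf p$, and optimize over $s > 0$. We obtain
\begin{equation*}
h_k \le \zeta(t_2)(1-\mathsf p) + \sqrt{8\kappa \log(1/\mathsf p)}.
\end{equation*}
Let $\Omega := ((1-\mathsf p)/\mathsf p)^{1/4}$. We have $(1-\mathsf p)^2 \le \Omega$ and $\log(1/\mathsf p) \le 4\Omega$, so $h_k^2 \le (2\zeta(t_2)^2 + 64\kappa)\Omega$. It remains to bound $q_k \E_k \Omega = \E \varphi(\mathsf p)$, where $\varphi(s) := s^{3/4}(1-s)^{1/4}$. By a direct computation and \eqref{e.hessian.lower},
\begin{equation*}
\varphi''(s) = -\frac{3}{16} \, \frac{\varphi(s)}{s^2(1-s)^2}, \qquad \mathrm d\langle p_k \rangle \ge U_{kk}^2 \dd v_k \ge \zeta^2 p_k^2 (1-p_k)^2 \dd v_k.
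\end{equation*}
Thus $\varphi(p_k(t)) \exp(\frac{3}{32} \int_0^t \zeta^2 \dd v_k)$ is a supermartingale. Its initial value is at most $q_k^{3/4}$, and \eqref{e.h} follows.
\end{proof}

We will use \eqref{e.h} in the following situation. Suppose that $q_k \ge \frac{1}{2\kappa}$, that $v_k' \ge \frac 5 6$, and that
\begin{equation}
\label{e.early}
\zeta(t_2) \le (1+C\ep) b, \qquad \int_0^{t_1} |\zeta - b| \le C \ep b T.
\end{equation}
Since $\zeta^2 \ge b^2 - 2b|\zeta - b|$, we then have $\int_0^{t_1} \zeta^2 \dd v_k \ge (\frac{17}{24} - C\ep) \, 4L$, and so
\begin{equation}
\label{e.h.small}
\E_k h_k^2 \le C b^2 \kappa^{\frac 1 4 - \frac{17}{64} + C\ep} \le C \ep^2 b^2.
\end{equation}

We now show that, for $\beta \ge b$, the optimal $\zeta$ is close to the constant $b$. Let $M_\kappa$ be the expected maximum of $\kappa$ independent standard Gaussians. Recall that $1 - C\ep^2 \le M_\kappa/\sqrt{2L} \le 1$.

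\begin{lemma}
\label{l.zeta}
For every $\beta \in (0,\infty)$ and $m \in (0,\beta]$, we have
\begin{equation}
\label{e.balanced}
\frac{M_\kappa}{\sqrt \kappa} \le f(\beta,u) \le \frac L m + \frac{m}{2\kappa}.
\end{equation}
If $\beta \ge b$, then the infimum in \eqref{e.parisi} can be restricted to those $\zeta$ such that
\begin{equation}
\label{e.flat}
\zeta(t_2) \le (1+C\ep) b, \qquad \int_0^T |\zeta - b| \le C \ep b T.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi(T,y) \le m^{-1} \log \sum_k e^{m y_k}$. Evaluating $\msc P$ at the constant function $m$ therefore gives the upper bound in \eqref{e.balanced}.

For any $\zeta$, comparison with affine solutions of \eqref{e.pde} shows that $\Phi^0(t,y) \ge \max_k y_k + \frac 1 2 \int_t^T \zeta$. Since $|\nabla \Phi^0|^2 \ge \frac 1 \kappa$, we also have $\Phi^0(0,0) \ge \E \Phi^0(t,W(t)) + \frac{1}{2\kappa} \int_0^t \zeta$. In terms of $z(s) := \zeta(Ts)/b$, these two bounds yield, for every $s \in [0,1]$,
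\begin{equation}
\label{e.lower}
\frac \kappa b \, \msc P(\zeta) \ge \frac{M_\kappa}{\sqrt{2L}} \sqrt{2s} + \Big(1 - \frac 1 \kappa\Big) \Big( \int_s^1 z(r) \dd r - \int_0^1 r z(r) \dd r \Big).
\end{equation}
At $s = \frac 1 2$, the last parenthesis equals
\begin{equation*}
Q := \int_0^{1/2} r \big( z(1-r) - z(r) \big) \dd r \ge 0.
\end{equation*}
This proves the lower bound in \eqref{e.balanced}.

Let $\beta \ge b$. Among the elements of $\msc Z$ with values in $\{b\} \cup \{j\beta/n : 0 \le j \le n\}$, let $\zeta$ minimize $\msc P$. By the $L^1$ continuity of $\msc P$, such a minimizer exists, and $\msc P(\zeta)$ tends to $f(\beta,u)$ as $n \to \infty$. It suffices to show that $\zeta$ satisfies \eqref{e.flat}.

Comparing $\zeta$ with the constant function $b$, we see that the left side of \eqref{e.lower} is at most $1$. The choice $s = 0$ gives $\int_0^1 (1-r) z(r) \dd r \le 2$, and so $c := z(\frac 1 2) \le 16$. The choice $s = \frac 1 2$ gives $Q \le C\ep^2$. Since $z$ is non-decreasing, it follows that
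\begin{equation*}
\sup_{[1/8,7/8]} |z - c| \le C\ep^2, \qquad \int_0^{1/2} |z - c| \le 16 \ep + \frac Q \ep \le C\ep.
\end{equation*}
Next, we take $s = \frac 1 2 + \eta$ with $\eta = \pm \ep/4$. Using $Q \ge 0$ and $\sqrt{1+2\eta} \ge 1 + \eta - C\eta^2$, we obtain $\eta(1-c) \le C\ep^2$. Hence $|c-1| \le C\ep$. This proves \eqref{e.early}, and also that $|\zeta(t_1) - b| \le C\ep b$.

It remains to control $\zeta$ near $T$, and for this we use minimality. We work with the symmetric schedule and $\lambda = 0$. Suppose that $\zeta$ has a jump of size $a > 0$ at some $t \in (t_1,T)$. Moving this jump to $t+\eta$, with $\eta > 0$ small, changes $\msc P(\zeta)$ by
\begin{equation*}
-\frac{a\eta}{2} \Big( \E|p(t)|^2 - \frac 1 \kappa - \frac{\kappa-1}{2} \, t \Big) + o(\eta),
\end{equation*}
as one sees by linearizing \eqref{e.pde}. This change is nonnegative, which means that $\frac{\kappa-1}{2}(T-t) \le \sum_k \E K_{kk}(t)$. By \eqref{e.hessian} and \eqref{e.h.small},
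\begin{align*}
\int_{t_1}^T \big(\zeta(t) - \zeta(t_1)\big) \dd t & = \int_{(t_1,T)} (T-t) \dd \zeta(t) \\
& \le \frac{2}{\kappa-1} \sum_k \E U_{kk}(t_1) = \frac{2}{\kappa-1} \sum_k q_k \E_k h_k \le C\ep b T.
\end{align*}
This completes the proof of \eqref{e.flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Steps 1 to 3 prove \eqref{e.goal}. By continuity, we may assume that $b \le \beta < \infty$ and that $d$ has positive entries. We fix $\zeta$ satisfying \eqref{e.flat}, write $\delta := d-u$, and split the colors into
\begin{equation*}
I := \Big\{ k : \delta_k \ge -\frac{1}{24\kappa} \Big\}, \qquad J := \{1,\ldots,\kappa\} \setminus I.
\end{equation*}
Note that
\begin{equation}
\label{e.J}
\sum_{k \in I} \delta_k = \sum_{k \in J} |\delta_k| \le 24 \kappa |\delta|^2, \qquad |J| \le (24\kappa)^2 |\delta|^2.
\end{equation}
We will apply \eqref{e.guerra} to the schedule $v(t) := t\1 + r(t)$, where
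\begin{equation*}
r_k(t) := \begin{cases} 2\delta_k \min(t/t_0, 1) & \text{if } k \in I, \\ -\min(t, 2|\delta_k|) & \text{if } k \in J. \end{cases}
\end{equation*}
It satisfies $v(T) = 2d$, so the last term in \eqref{e.guerra} vanishes.

\smallskip
\emph{Step 1: the colors in $I$.} For $\theta \in [0,1]$, let $v^\theta_k(t) := t + \theta r_k(t)$ for $k \in I$, and $v^\theta_k(t) := t$ for $k \in J$. These schedules satisfy the assumption of Lemma~\ref{l.cavity}, with slopes at least $\frac 5 6$. Set
\begin{equation*}
G(\theta) := \Lambda(v^\theta, u + \theta \delta).
\end{equation*}
The infimum defining $G(\theta)$ is attained, because $\Phi^{v^\theta}(0,\lambda) \ge \max_k \lambda_k$ and $u + \theta\delta$ has positive entries. By \eqref{e.hessian} and the implicit function theorem, the minimizer in $\1^\perp$ is unique and smooth in $\theta$, so $G$ is smooth. We claim that
\begin{equation}
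\label{e.second}
G''(\theta) \le (2 + C\ep) \, b \sum_{k \in I} \delta_k^2.
\end{equation}

Fix $\theta$ and the minimizer $\lambda$, and consider the cavity field associated with $\zeta$, $v^\theta$ and $\lambda$. Then $q = u + \theta\delta$. For $k \in I$, we have $w_k = t_0 + 2\theta\delta_k$ and $\frac{1}{2\kappa} \le q_k \le 3w_k$. By \eqref{e.nu}, \eqref{e.h.small} and \eqref{e.flat},
\begin{equation}
\label{e.good}
\E_k h_k^2 \le C\ep^2 b^2, \qquad |\nu_k - b| \le C\ep b \qquad (k \in I).
\end{equation}
Let $\ell_k := \delta_k/w_k$ for $k \in I$ and $\ell_k := 0$ for $k \in J$, and define
\begin{equation*}
\dot\lambda_k := -\ell_k \E_k Y_k, \qquad V_k := \ell_k (Y_k - \E_k Y_k), \qquad \psi(\eta) := \Phi^{v^{\theta+\eta}}(0, \lambda + \eta \dot\lambda).
\end{equation*}
We have $G(\theta+\eta) \le \psi(\eta) - (\lambda + \eta\dot\lambda) \cdot (q + \eta\delta)$, with equality at $\eta = 0$. Therefore
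\begin{equation}
\label{e.envelope}
G''(\theta) \le \psi''(0) - 2 \dot\lambda \cdot \delta = \psi''(0) + 2 \sum_{k \in I} \nu_k \delta_k^2.
\end{equation}

To compute $\psi''(0)$, we observe that replacing $\theta$ by $\theta+\eta$ multiplies the $k$-th slope on $(0,t_0)$ by $1 + 2\eta\ell_k$, and changes nothing after time $t_0$. We absorb this factor by a dilation. Let $\Psi(t,y,\eta)$ be the value of $\Phi^{v^{\theta+\eta}}(t,\cdot)$ at the point with coordinates
\begin{equation*}
\lambda_k + \eta\dot\lambda_k + \sqrt{1 + 2\eta\ell_k} \; y_k.
\end{equation*}
For every small $\eta$, the function $\Psi(\cdot,\cdot,\eta)$ solves on $[0,t_0]$ the equation in \eqref{e.pde} for the schedule $v^\theta$, and $\psi(\eta) = \Psi(0,0,\eta)$. Differentiating this equation in $\eta$ shows that $S(t) := \partial_\eta \Psi(t, X(t) - \lambda, 0)$ is a martingale, with $S(t_0) = p(t_0) \cdot V$. Differentiating once more gives
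\begin{equation}
\label{e.variation}
\psi''(0) = \E \int_0^{t_0} \zeta \dd \langle S \rangle + \E[V \cdot U(t_0) V] - \sum_k \ell_k^2 \, \E[p_k(t_0) Y_k].
\end{equation}

The first term is at most $\zeta(t_0) \E (p(t_0) \cdot V)^2$. We expand the second term by means of \eqref{e.hessian}. For $t \in [t_0,t_1]$, we use the identity
\begin{equation*}
\E[V \cdot K(t) V] + \E (p(t) \cdot V)^2 = \sum_k q_k \E_k V_k^2.
\end{equation*}
For $t > t_1$, we use instead the inequality
\begin{equation*}
V \cdot K V = \frac 1 2 \sum_{k \ne l} p_k p_l (V_k - V_l)^2 \le 2 \sum_k K_{kk} V_k^2,
\end{equation*}
followed by \eqref{e.hessian} at time $t_1$. The first two terms in \eqref{e.variation} thus sum to at most
\begin{equation*}
\sum_k q_k \big( \zeta(t_1) \E_k V_k^2 + 2 \E_k[V_k^2 h_k] \big).
\end{equation*}
We now apply \eqref{e.bl} and the Cauchy--Schwarz inequality, to get
\begin{equation*}
\psi''(0) \le \sum_{k \in I} \frac{q_k \delta_k^2}{w_k} \Big( \zeta(t_1) + 2\sqrt 3 \, (\E_k h_k^2)^{1/2} - \nu_k \Big).
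\end{equation*}
By \eqref{e.flat} and \eqref{e.good}, the terms of order $b$ cancel, and each parenthesis is at most $C\ep b$. Together with \eqref{e.envelope} and \eqref{e.good}, this proves \eqref{e.second}.

At $\theta = 0$, the minimizer is $\lambda = 0$ by symmetry, so $G(0) = \Phi^0(0,0)$. Since $\psi'(0) = \E S(t_0) = 0$, we also have $G'(0) = -\dot\lambda \cdot u = \frac 1 \kappa \sum_{k \in I} \nu_k \delta_k$, where now all the $\nu_k$ are equal. Taylor's formula, \eqref{e.J} and \eqref{e.good} give
\begin{equation}
\label{e.step1}
G(1) \le \Phi^0(0,0) + \frac b \kappa \sum_{k \in J} |\delta_k| + b \sum_{k \in I} \delta_k^2 + C\ep b |\delta|^2.
\end{equation}

\smallskip
\emph{Step 2: the colors in $J$.} The schedule $v$ is obtained from $v^1$ by setting the $k$-th slope to zero on $(0,2|\delta_k|)$, for each $k \in J$. Let
\begin{equation*}
\xi_k(t) := \frac 1 2 \int_t^T \zeta(s) \1_{\{s < 2|\delta_k|\}} \dd s \quad (k \in J), \qquad \xi_k := 0 \quad (k \in I).
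\end{equation*}
By \eqref{e.hessian.lower}, we have $\partial_k^2 \Phi^{v^1} + \zeta (\partial_k \Phi^{v^1})^2 - \zeta \partial_k \Phi^{v^1} \ge 0$. Hence $\Phi^{v^1}(t, y - \xi(t))$ is a supersolution of \eqref{e.pde} for the schedule $v$, and it dominates $\Phi^v(t,y)$. It follows that
\begin{equation*}
\Lambda(v,d) \le G(1) - \xi(0) \cdot d.
\end{equation*}
For $k \in J$, we have $d_k = \frac 1 \kappa - |\delta_k|$, and $\xi_k(0) \ge b|\delta_k| - C\ep b/\kappa$ by \eqref{e.flat}. Combining this with \eqref{e.J} and \eqref{e.step1}, we obtain
\begin{equation}
\label{e.step2}
\Lambda(v,d) \le \Phi^0(0,0) + (1 + C\ep) \, b |\delta|^2.
\end{equation}

\smallskip
\emph{Step 3: the remaining term in \eqref{e.guerra}.} Let $\bar r := \1 \cdot r$ and $\Delta(t) := \Gamma_d(v(t)) - \Gamma_d(t\1)$. Since $|P \diag(y) P|^2 = (1 - \frac 2 \kappa)|y|^2 + \kappa^{-2} (\1 \cdot y)^2$, we have
\begin{equation*}
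\Delta = \frac 1 8 \Big(1 - \frac 2 \kappa\Big) |r|^2 + \frac{\delta \cdot r}{\kappa} + \frac 1 4 \Big(1 - \frac 1 \kappa\Big) t \bar r + \frac{\bar r^2}{8\kappa^2} + \frac{\bar r}{2\kappa^2}.
\end{equation*}
In particular, $\Delta(0) = 0$ and $\Delta(T) = (\frac 1 2 + \frac 1 \kappa)|\delta|^2$. The definition of $r$ and \eqref{e.J} give
\begin{equation*}
|r_k| \le 2|\delta_k|, \quad |r_k'| \le 24\kappa|\delta_k|, \quad |\bar r| \le C \min(1, \kappa|\delta|^2), \quad |\bar r'| \le C\kappa^2|\delta|^2,
\end{equation*}
so that $|\Delta'| \le C\kappa|\delta|^2$. By \eqref{e.flat},
\begin{equation*}
\int_0^T \zeta \dd \Delta \ge b \Delta(T) - C\kappa|\delta|^2 \int_0^T |\zeta - b| \ge \Big(\frac 1 2 - C\ep\Big) b |\delta|^2.
\end{equation*}
Inserting this and \eqref{e.step2} into \eqref{e.guerra}, we arrive at
\begin{equation*}
f(\beta,d) \le \msc P(\zeta) + \Big(\frac 1 2 + C\ep\Big) b|\delta|^2.
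\end{equation*}
By Lemma~\ref{l.zeta}, taking the infimum over $\zeta$ yields \eqref{e.goal}.

\smallskip
\emph{Step 4: the converse bound.} For $2 \le n < \kappa$, let $u_n \in \msc D$ be uniform on the first $n$ colors. Then $f(\beta,u_n)$ is the balanced free energy of the model with $n$ colors. Applying \eqref{e.balanced} to both models, and letting $\beta \to \infty$ if need be, we obtain for every $\beta \in (0,\infty]$ and every finite $m \in (0,\beta]$ that
\begin{equation}
\label{e.trial}
-\gamma_c(\beta,\kappa) \ge \Big( \frac{M_n}{\sqrt n} - \frac L m - \frac{m}{2\kappa} \Big) \Big/ \Big( \frac 1 n - \frac 1 \kappa \Big).
\end{equation}
Let $\beta \ge b$. For $\kappa$ large, we take $m = b$ and $n = \lfloor (1-\ep)\kappa \rfloor$, so that $M_n \ge (1 - C\ep^2)\sqrt{2L}$. With $y := \sqrt{\kappa/n} = 1 + \ep/2 + o(\ep)$, the right side of \eqref{e.trial} is at least
\begin{equation*}
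b \, \frac{(1 - C\ep^2) y - 1}{y^2 - 1} \ge \Big( \frac 1 2 - C\ep \Big) b.
\end{equation*}
For the finitely many remaining values of $\kappa$, we take $d = e_1$ in \eqref{e.def.gc}. Since $f(\beta,e_1) = 0$ and $f(\beta,u) \le b/\kappa$, this gives $\gamma_c \le b$, and it suffices to enlarge $C$. We have proved \eqref{e.main}. The statement about $\gamma_*(\kappa)$ follows, since $\gamma_c \ge -b/2$ for $\beta \le b$, by \eqref{e.chen}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.boundary}]
If $\beta \ge b$, then $x \log x \sim b/2$, and Theorem~\ref{t.main} applies. By passing to subsequences, we may thus assume that $\beta < b$, so that $x = \beta/L$, and that $\beta/b$ converges to some $\rho \in [0,1]$.

We first bound $-\gamma_c$ from below, using \eqref{e.trial} with $m = \beta$. If $\rho = 0$, we choose $n = \lfloor x^2 \log x \rfloor$. Then $n/\kappa \le (\beta/b)^2 \to 0$, and
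\begin{equation*}
M_n \sqrt n \sim 2x \log x, \qquad n \Big( \frac L \beta + \frac{\beta}{2\kappa} \Big) = \frac n x \Big( 1 + \frac{\beta^2}{b^2} \Big) \sim x \log x.
\end{equation*}
This gives $-\gamma_c \ge (1-o(1)) x \log x$. If $\rho > 0$, then $x \log x \sim \rho b/2$, and we choose $n = \lfloor s^2 \kappa \rfloor$ with $s \in (0,\rho)$. We get
\begin{equation*}
\liminf \frac{-\gamma_c}{b} \ge \Big( \frac 1 s - \frac{1}{2\rho} - \frac \rho 2 \Big) \Big/ \Big( \frac{1}{s^2} - 1 \Big),
\end{equation*}
and the right side tends to $\rho/2$ as $s$ increases to $\rho$.

We now bound $-\gamma_c$ from above. If $\beta^2 \ge \kappa/L$, then $x \log x \sim \beta/2$, and \eqref{e.chen} suffices. Assume that $\beta^2 < \kappa/L$. By \cite[Proposition~2.1]{kim}, for $\kappa \ge 3$,
\begin{equation}
\label{e.kim}
\beta f(\beta,u) = L + \frac{\beta^2(\kappa-1)}{2\kappa^2} \qquad \text{whenever } \beta^2 < \frac{\kappa(\kappa-1)\log(\kappa-1)}{\kappa-2},
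\end{equation}
and this covers our range of $\beta$ for large $\kappa$.

For $A \subset \{1,\ldots,N\}$, let $H(A) := N^{-1/2} \sum_{i,j \in A} g_{ij}$. There are at most $(e/s)^{sN}$ sets of size $sN$, and for each of them $H(A)$ has variance $Ns^2$. Hence
\begin{equation}
\label{e.max}
\E \max_{|A| = sN} H(A) \le N s^2 \mu(s), \qquad \mu(s) := \sqrt{\frac{2\log(e/s)}{s}}.
\end{equation}
Let $m(s) := \min(\beta,\mu(s))$. If $\sigma$ has color classes $A_1,\ldots,A_\kappa$ and $d(\sigma) = d$, we write
\begin{multline*}
\beta \overline H_N(\sigma) = \sum_k \big(\beta - m(d_k)\big) H(A_k) \\ + \Big( \sum_k m(d_k) H(A_k) - \frac \beta \kappa H(\{1,\ldots,N\}) \Big).
\end{multline*}
We bound the contribution of the first sum by \eqref{e.max}, and that of the last parenthesis by Jensen's inequality. This gives $\beta f(\beta,d) \le \frac{\beta^2}{2\kappa^2} + \sum_k \omega(d_k)$, where $\omega(0) := 0$ and
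\begin{equation*}
\omega(s) := s \log \frac 1 s + \Big( \big(\beta - m(s)\big) \mu(s) + \frac{m(s)^2}{2} - \frac{\beta m(s)}{\kappa} \Big) s^2.
\end{equation*}
By \eqref{e.kim}, this bound is an equality at $d = u$. Writing $\omega_0(s) := \omega(s) - \omega(\frac 1 \kappa) - \omega'(\frac 1 \kappa)(s - \frac 1 \kappa)$, we thus have
\begin{equation}
\label{e.omega}
\beta \big( f(\beta,d) - f(\beta,u) \big) \le \sum_k \omega_0(d_k).
\end{equation}

The function $\mu$ is decreasing. Let $s_1$ be defined by $\mu(s_1) = \beta$, so that $s_1 \ge 2/\beta^2 \ge 2L/\kappa$. We set
\begin{equation*}
D(s) := s \log(\kappa s) - s + \frac 1 \kappa \ge 0, \qquad \Theta := \sup_{y \ge 1} \Big( \sqrt{2y \log(ey)} - \frac y x \Big).
\end{equation*}
For $s \ge s_1$, we have $m(s) = \mu(s)$. Discarding nonpositive terms, we find
\begin{equation}
\label{e.large.s}
\omega_0(s) \le -D(s) + \Big( \beta\mu(s) - \frac{\mu(s)^2}{2} \Big) s^2 \le \beta\mu(s) s^2 - Ls \le \beta \Theta s^2.
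\end{equation}
In this range, $s^2 \le (1 - \frac{1}{2L})^{-2} (s - \frac 1 \kappa)^2$. For $s \le s_1$, we have $\omega_0(s) \le \frac{\beta^2}{2} (s - \frac 1 \kappa)^2 - D(s)$. The ratio $D(s)/(s - \frac 1 \kappa)^2$ is decreasing, since $D''$ is. Using the last two inequalities in \eqref{e.large.s} at the point $s_1$, we obtain
\begin{equation*}
\omega_0(s) \le \Big( \frac{\beta^2}{2} - \frac{D(s_1)}{s_1^2} \Big) \Big(s - \frac 1 \kappa\Big)^2 \le \beta\Theta \Big(s - \frac 1 \kappa\Big)^2 \qquad (s \le s_1).
\end{equation*}
By \eqref{e.omega}, it follows that $-\gamma_c \le (1+o(1))\Theta$. Finally, the expression in the definition of $\Theta$ is at most $\frac x 2 \log(ey)$. It can be positive only if $y \le 2x^2 \log(ey)$, which forces $\log(ey) \le (2+o(1)) \log x$. Hence $\Theta \le (1+o(1)) x \log x$.
\end{proof}

The competitors $u_n$ used in \eqref{e.trial} also describe the broken phase. At low temperature and for large $\kappa$, a fraction $\rho$ of the critical bias leads the system to use a fraction $\rho^2$ of the colors.

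\begin{theorem}[The broken phase]
\label{t.broken}
Fix $\rho \in (0,1)$, and let $\gamma = -\rho b/2$. Let $d$ be a maximizer in \eqref{e.limit}, with its entries arranged in non-increasing order. Then the $\ell^1$ distance between $d$ and $u_{\lfloor \rho^2 \kappa \rfloor}$ tends to zero as $\kappa \to \infty$, uniformly over $\beta \in [b,\infty]$ and over the choice of the maximizer.
\end{theorem}

\begin{proof}
The sum defining $f_N(\beta,d)$ is at most $\prod_k \sum_{|A| = Nd_k} e^{\beta H(A)}$. By Jensen's inequality and the monotonicity of $\ell^p$ norms, for any finite $m_k \in (0,\beta]$,
\begin{equation*}
f(\beta,d) \le \sum_k \Big( \frac{d_k \log(e/d_k)}{m_k} + \frac{m_k d_k^2}{2} \Big).
\end{equation*}
We write $a_k := \kappa d_k$ and choose $m_k = b/\sqrt{\max(1,a_k)}$. Let $\phi(a) := \frac{1+a}{2}$ for $a \le 1$, and $\phi(a) := \sqrt a$ for $a \ge 1$. Since $a \log(e/a) \le 1$, we obtain
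\begin{equation*}
\frac \kappa b \big( f(\beta,d) + \gamma |d|^2 \big) \le \sum_k d_k \Big( \Big(1 + \frac 1 L\Big) \phi(a_k) - \frac{\rho a_k}{2} \Big) + \frac 1 L.
\end{equation*}
Comparing $d$ with $u_{\lfloor \rho^2\kappa \rfloor}$ and using \eqref{e.balanced}, we see that the left side is at least $\frac{1}{2\rho} - o(1)$. The function $\phi(a) - \rho a/2$ decreases linearly at infinity, and reaches its maximum $\frac{1}{2\rho}$ only at $a = \rho^{-2}$. For every $\eta > 0$, the colors with $|a_k - \rho^{-2}| \le \eta$ therefore carry a total mass $1 - o(1)$. There are then $(\rho^2 + O(\eta) + o(1))\kappa$ such colors, and the result follows.
\end{proof}

We have not computed the constant $C$ in Theorem~\ref{t.main}. For a given small $\kappa$, the theorem only says that $\gamma_*(\kappa)$ is finite. It does not decide, for instance, whether the unbiased model with four colors is symmetric at all temperatures. Theorem~\ref{t.boundary} leaves out the range $\beta = O(\log \kappa)$.

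We close with a discussion of earlier work. The Potts spin glass was introduced in \cite{elderfield}, and the need for a bias to suppress ferromagnetic order was recognized early on \cite{elderfield, gross}; see \cite{mourrat} for a detailed account. The simplest way to see this need is through the paramagnetic expression for the free energy, which is locally unstable at $u$ when $\beta(1 - \frac 2 \kappa) + 2\gamma > \kappa/\beta$. For $\kappa > 2$ and any fixed $\gamma$, this inequality holds at low temperature. Formulas for a ferromagnetic transition temperature are given in \cite{caltagirone, desantis}, and \cite{desantis} states that such a transition always occurs for $\kappa > 2$. By Theorem~\ref{t.main}, it does not occur when $\gamma < \gamma_*(\kappa)$. The simulations of \cite{desantis} use the bias $\gamma = \frac{4-\kappa}{2\sqrt 2}$. Our result shows that, for large $\kappa$, this choice preserves the color symmetry down to zero temperature, and that a much smaller bias would do. Lemma~\ref{l.zeta} agrees with the picture of \cite{gross}, in which the model with many colors freezes like a random energy model.

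On the mathematical side, the limit free energy was identified in \cite{pan.potts}, and the balanced model was reduced to a scalar order parameter in \cite{bates}. For $\gamma = 0$, color symmetry breaking was proved in \cite{mourrat} for $\kappa \ge 58$ and a bounded range of $\beta$, by restricting the model to two colors. The bound \eqref{e.trial} develops this idea. The paper \cite{kim} proves color symmetry for $\gamma = 0$ at high temperature, and its failure at zero temperature for $\kappa \ge 56$. Fluctuations at high temperature are studied in \cite{dey}. Closest to our results are \cite{chen.correction}, which gives \eqref{e.chen}, and \cite{chen.ferro}, which shows that at each temperature a single critical coupling marks the onset of both ferromagnetism and color symmetry breaking. The stochastic representation of \eqref{e.pde} comes from \cite{auffinger, jagannath}, and was extended to vector spins in \cite{chen.pde}. The use of a variance inequality for log-concave tilts of a Gaussian measure to control a second derivative under dilations is in the spirit of \cite{cfm}.

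\end{document}
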